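\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{booktabs}
\usepackage{url}
\usepackage{cleveref}

\newcommand{\Q}[1]{\textsf{P#1}}
\newcommand{\Xa}{\mathsf{X}}
\newcommand{\Ol}{\mathsf{O}}
\newcommand{\tw}{\mathbf{2}}
\newcommand{\fv}{\mathbf{5}}
\newcommand{\ei}{\mathbf{8}}
\newcommand{\type}{\operatorname{type}}
\renewcommand*{\qed}{~\hfill$\square$}

\begin{document}

\title{Wide or Deep, Open or Closed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Generalised Ultimate Tic-Tac-Toe Is PSPACE-Complete}
\institute{}
\maketitle

\begin{abstract}
In Ultimate Tic-Tac-Toe each cell of a grid holds a smaller game, and the cell a player marks names the game in which the opponent replies. The board can be enlarged by widening the grid, or by nesting $d$ levels so that the move $a_1\dots a_d$ sends the opponent to $a_2\dots a_d$.

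We show that deciding the winner of a position is PSPACE-complete either way: at every fixed depth $d\ge2$ on $n\times n$ grids, with lines of length $n$ or of any fixed length at least three; and at growing depth on every fixed grid from $3\times3$ upwards. This holds whether or not won fields stay playable, and for positions supplied with a legal play from the empty board. In the same settings, even when the first player is known to win, the length of optimal play is PSPACE-hard to approximate within a fixed positive power of the board size.
\end{abstract}

\section{Introduction}

Ultimate Tic-Tac-Toe (U3T) is tic-tac-toe with a second game of tic-tac-toe inside each cell. As in \cite{BGKLN}, the small games are \emph{fields}, their cells are \emph{spots}, and the players are \emph{Xavier} ($\Xa$, who starts) and \emph{Olivia} ($\Ol$). We state the rules for all board sizes at once.

Fix $3\le\ell\le n$ and $d\ge2$. The $N=n^2$ cells of the $n\times n$ grid are called \emph{letters}. A \emph{line} is a set of $\ell$ consecutive cells in a horizontal, vertical or diagonal direction. The spots are the $S=N^d$ words of length $d$. Shorter words are \emph{blocks}, and a word \emph{lies in} each of its prefixes, itself included. The fields are the blocks of length $K=d-1$, and the \emph{board} is the empty word.

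The players take turns marking a free spot, which they thereby win. A block $u$ goes to the first player who has won $ua$ for every letter $a$ of some line. Whoever wins the board wins the game. If no move is left before that happens, the game is drawn.

The first move is unrestricted. The move $a_1\dots a_d$ \emph{sends} the opponent to the field $a_2\dots a_d$.\footnote{For $d=2$ this is the usual rule, and $n=\ell=3$ then gives the usual game. We know of no agreed rule for $d\ge3$, and use this one throughout.} Call a field \emph{live} if it has a free spot and lies in no won block. A player sent to a live field must play there. For other fields there are two conventions:
\begin{itemize}
\item \emph{Open}: the player must still play there if a spot is free, and may otherwise take any free spot of the board;
\item \emph{Closed}: the player may take any free spot of any live field.
\end{itemize}
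A play is \emph{plain} if nobody has to move after being sent to a field that is not live. A plain play is legal under both conventions.

On the usual board with the open convention, Xavier has a short winning strategy, and optimal play lasts between 29 and 43 moves \cite{BGKLN}. We ask whether the winner and the length of optimal play can be found efficiently in general. The answer rests on one statement, which covers all parameters.

\begin{theorem}\label{thm:main}
There are an absolute constant $c>0$ and an algorithm with the following property. Given $3\le\ell\le n$, $d\ge2$, and a quantified Boolean formula $\Phi$ in prenex conjunctive normal form of length at most $cS^c$, it outputs, in time polynomial in $S$, a plain play from the empty board. After this play, under either convention, Xavier can force a win if $\Phi$ is true, and Olivia can force a win if $\Phi$ is false.
\end{theorem}

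A \emph{wide family} of games has $d\ge2$ fixed and $n$ growing, with $\ell=n$ or with $\ell\ge3$ fixed. A \emph{deep family} has $n\ge\ell\ge3$ fixed and $d$ growing. A position is encoded by the state of every spot and block, together with the last move.

\begin{theorem}\label{thm:pspace}
In every wide or deep family, under either convention, deciding whether Xavier can force a win from a given position is PSPACE-complete. This remains true if a plain play leading to the position is part of the input.
\end{theorem}

The \emph{length} of a position won for Xavier is the least number of further moves, counting both players, within which he can force the win.

\begin{theorem}\label{thm:length}
Under either convention, consider reachable positions that are promised to be won for Xavier. Approximating their length is PSPACE-hard within a factor $n^{2-\varepsilon}$ in every wide family, for every $\varepsilon>0$, and within a factor $S^{c'}$ in every deep family, for an absolute constant $c'>0$.
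\end{theorem}

\section{A hard position}\label{sec:position}

Earlier work on U3T concerns mostly the 81-spot board. A winning strategy for the open convention circulated in 2013 \cite{Breitner} and was analysed by Bertholon et al.\ \cite{BGKLN}. Diamond \cite{Diamond} proposed random openings to avoid it. The closed convention has been approached by machine learning \cite{Rashid}. George and Janoski \cite{GJ} describe an $n\times n$ version and study its symmetries. We know of no earlier hardness result for any version. Five-in-a-row is PSPACE-complete \cite{Reisch}, but there the players choose freely where to move.

A plain play is a trail in a de Bruijn graph, which suggests Schaefer's reduction from quantified formulas to Geography \cite{Schaefer}. We adapt that reduction in \Cref{lem:arena}; see \cite{MN} for another adaptation, to Eulerian graphs. Most of our work goes into reaching the position. About $2\ell^d$ chosen spots must be marked before both players are one move from victory. The moves that lead from one chosen spot to the next leave marks elsewhere, and three stray marks may already win a field.

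\subsection{Arenas}

An \emph{arena} is a finite directed multigraph in which every vertex is owned by one of the players. A vertex with outgoing arcs is \emph{inner}, and must satisfy
\[
\text{in-degree}\le\text{out-degree}\le2 .
\]
One inner vertex of in-degree $0$ is the \emph{start}. The other vertices, those with no outgoing arc, are \emph{sinks} and have in-degree at most $1$. Two sinks are \emph{goals}: $z_\Xa$, owned by Xavier, and $z_\Ol$, owned by Olivia. The remaining sinks are \emph{leaks}.

A token is put on the start, and the owner of the current vertex moves it along an unused arc. By the degree condition this is possible until a sink is reached. A player \emph{wins the arena} if they can force the token to their own goal. Subdividing arcs does not change the winner.

\begin{lemma}\label{lem:arena}
From $\Phi$ one can build in polynomial time an arena with $O(|\Phi|)$ vertices, which Xavier wins if $\Phi$ is true and Olivia wins if $\Phi$ is false.
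\end{lemma}

\begin{proof}
Let the variables be $x_1,\dots,x_p$, in the order of quantification. For each $i$ take a vertex $q_i$, owned by Xavier if $x_i$ is existential and by Olivia otherwise, and a vertex $e_i$ owned by Olivia. The start is $q_1$. Join $q_i$ to $e_i$ by two paths, one for each literal of $x_i$. The path of a literal has one internal vertex, owned by Xavier, for each occurrence of that literal. Taking this path means making the literal false. Add the arcs $e_i\to q_{i+1}$.

The vertex $q_{p+1}$ is the root of a binary tree in which Olivia selects a clause and then Xavier selects an occurrence in that clause. Each leaf has an arc to the vertex of its occurrence.

Every occurrence vertex and every $e_i$ gets a second outgoing arc, its \emph{exit}. The exits of the occurrence vertices are merged by a binary tree directed towards its root. Olivia owns this tree, and its root has an arc to $z_\Ol$. The exits of the $e_i$ lead to $z_\Xa$ through a similar tree owned by Xavier. In both trees, each vertex of in-degree $2$ gets a second outgoing arc, to a new leak. The degree conditions now hold.

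A player who takes an exit loses, since the opponent then steers past the leaks. Otherwise the players choose an assignment, a clause and an occurrence, and the token reaches the vertex of that occurrence. If its literal is false, its path has been used, and Xavier has only the exit. If the literal is true, Xavier follows the unused path to $e_i$, where Olivia has only the exit. \qed
\end{proof}

\subsection{Drawing an arena on the board}

Give the letters coordinates $(x,y)$, with column $x$ and row $y$ counted from $0$. Let $T_\Xa$, $M$ and $T_\Ol$ be the first $\ell$ cells of rows $0$, $1$ and $2$, and put $T=T_\Xa\cup T_\Ol$. The last cells of these three lines are called $\tw$, $\fv$ and $\ei$, after their numbers on the $3\times3$ grid (\Cref{fig:letters}). Letters of $M$ are \emph{middle}, and all other letters are \emph{outer}.

The \emph{colour} of $(x,y)$ is $\lfloor x/2\rfloor+y \bmod 2$. No three consecutive cells have the same colour. Indeed, vertical neighbours differ, and in the other directions the two end cells differ by $2$ in $x$ and by an even number in $y$. Each colour has at least $N/3$ cells, and $\tw$ and $\ei$ have the same colour.

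\begin{figure}[!ht]
\centering
$\begin{array}{|c|c|c|}\hline 0&1&\tw\\\hline 3&4&\fv\\\hline 6&7&\ei\\\hline\end{array}
\qquad\qquad
\begin{array}{|c|c|c|}\hline 0&0&1\\\hline 1&1&0\\\hline 0&0&1\\\hline\end{array}
\qquad\qquad
\begin{array}{|c|c|c|}\hline 0&0&1\\\hline \cdot&\cdot&\cdot\\\hline 1&1&0\\\hline\end{array}$
\caption{The case $n=\ell=3$: the letters (\emph{left}), their colours (\emph{centre}), and the types used in \Cref{sec:deep} (\emph{right}).}\label{fig:letters}
\end{figure}

Take an arena with $m$ vertices. Its \emph{core} is the following directed graph, whose vertices we call \emph{nodes}. Each vertex of the arena becomes a path of $K$ nodes, its \emph{name}. Each arc $u\to v$ becomes a \emph{link}: a path of $K+2$ or $K+3$ new nodes (one fewer if $v$ is a goal), leading from the end of the name of $u$ to the beginning of the name of $v$.

A \emph{$K$-walk} is a walk with $K$ nodes. Join each $K$-walk of the core to those obtained by advancing it one step. Paths of the core merge only at the beginning of a name and branch only at its end, so the result is a subdivision of the arena. It has $O(mK)$ vertices. Choose the link lengths and the owners of the new vertices so that every arc joins vertices with different owners.

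We will choose a word $h^t\in M^K$ for each $t\in T$, and label the nodes with letters. The labelling is \emph{admissible} if:
\begin{enumerate}
\item two successors of a node carry different letters of the same colour, and two predecessors of a node carry different letters;
\item the names of $z_\Xa$ and $z_\Ol$ spell the first $K$ letters of $\tw h^\tw$ and of $\ei h^\ei$;
\item different $K$-walks spell different words.
\end{enumerate}
The vertices of the subdivided arena are then fields, and we speak of \emph{inner fields}, of the goals, and of the start field $v_0$. An arc from $v$ to $v'$ is a spot of $v$ that sends to $v'$.

\subsection{Opening, middlegame and endgame}

The \emph{opening} fills the inner fields. In an inner field $v$, attribute the two colours to the two players so that the arcs leaving $v$ have the colour of its owner. Every other spot $vc$ is \emph{required}, and is intended for the player who has the colour of $c$.

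For each required spot $vc$ choose a letter $b$ such that $bv$ is not an arc, using different letters $b$ for different $c$. This is possible because the in-degree of $v$ is at most its out-degree. The word $bvc$ is a \emph{filling piece}. The start has a letter to spare, and we keep $b=\tw$ for the \emph{last piece} $\tw v_0$.

The \emph{middlegame} brings both players within one move of victory. The \emph{target spots} are the words $tw$ with $t\in T$ and $w\in M^K$. They are intended for Xavier if $t\in T_\Xa$, and for Olivia if $t\in T_\Ol$. The fields that contain them are the \emph{target fields}. All target spots are played except $\tw h^\tw$ and $\ei h^\ei$, which lie in the goals.

The last piece then starts the \emph{endgame}, which is the game on the arena.

\section{Position analysis}

A word $W$ describes a sequence of moves: its factors of length $K+1$, from left to right, made alternately by Xavier and Olivia. Its factors of length $K$, which we call \emph{windows}, are the successive fields. We want $W$ to have the following properties.
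\begin{itemize}
\item \textbf{\Q{1}}: No spot occurs twice. The word ends with $v_0$, and the owner of $v_0$ is then to move.
\item \textbf{\Q{2}}: The spots played in inner fields are exactly the required ones. The target spots left free are exactly $\tw h^\tw$ and $\ei h^\ei$. Required and target spots are played by the intended players.
\item \textbf{\Q{3}}: In a field that is not inner, neither player marks a whole line, except for the line $M$ in a target field.
\item \textbf{\Q{4}}: No move is made in a block that is already won. At the end, no inner field or goal lies in a won block.
\end{itemize}
If a field begins with a letter $t\in T$, its \emph{head} is its longest prefix of the form $tu$, where $u$ is a possibly empty word of middle letters.

\begin{lemma}\label{lem:head}
Assume \Q{1}--\Q{3}. At any time during $W$, a field lies in a won block if and only if it has a head and all target spots that begin with its head have been played.
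\end{lemma}

\begin{proof}
By \Q{2}, \Q{3} and the colouring, only target fields are ever won, each when its last target spot is played. We go up one level at a time. A nonempty block that is not of the form $tu$ contains no won block. In a block $tu$ only the blocks $tua$ with $a\in M$ can be won, all by the same player. So $tu$ is won exactly when all its target spots have been played. Finally, each player wins only $\ell-1$ blocks of length one, so the board is not won. \qed
\end{proof}

\begin{lemma}\label{lem:simulate}
If \Q{1}--\Q{4} hold, then $W$ is a plain play. Under either convention, the moves that follow it are those of the subdivided arena until a sink is reached. The winner of the arena wins the game one move after reaching their goal.
\end{lemma}

\begin{proof}
The first claim follows from \Q{1} and \Q{4}. Afterwards, the free spots of an inner field are its unused arcs, and its owner is the player to move there. These spots have the owner's colour, so marking them wins no field. Hence each inner field is live whenever it is reached. At a goal, its owner marks $\tw h^\tw$ or $\ei h^\ei$. This wins every nonempty block containing that spot, and so completes $T_\Xa$ or $T_\Ol$ on the board. \qed
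\end{proof}

\section{Reaching the position at bounded depth}\label{sec:wide}

On a wide grid there is enough room to join the pieces greedily.

\begin{lemma}\label{lem:wide}
For each $d\ge2$ there is $c_d>0$ such that, if $m\le c_dN$, an admissible labelling and a word satisfying \Q{1}--\Q{4} can be found in time polynomial in $S$.
\end{lemma}

This section proves the lemma. Implied constants depend only on $d$. Since $m\ge1$, a small $c_d$ also makes $n$ large. Distances between letters are counted in king moves.

\subsection{Letters and pieces}

The \emph{lattice} consists of the letters $(x,y)$ with $3\mid x$, $3\mid y$ and $y\ge3$. Take $h^t=\fv\dots\fv$. Give each node outside the names of the goals its own \emph{private} letter, choosing these in the lattice and all of one colour. Every $K$-walk other than a goal begins with a private letter, so the labelling is admissible. The other lattice letters are \emph{hubs}. There are at least $N/10$ of them.

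We need every filling piece to begin and end with windows that are not inner. For $K\ge2$ this is automatic, because a spot that leads from an inner field $v$ to an inner field $v'$ is an arc. Indeed, the first letter of $v'$ is private and is the second letter of $v$. So $v'$ starts at the second node of $v$, and then follows $v$.

For $K=1$ we choose the letters $b$ with more care. At each inner $v$, use every inner $b$ for which $bv$ is not an arc. Match it with a non-inner $c$ such that $bv$ and $vc$ are intended for different players. There are $O(m)$ such $b$, and at least $N/3-O(m)$ choices of $c$ for each. Now merge each piece $bvc$ whose $c$ is inner with the piece that begins with $vc$. The result is a piece $bvcc'$ in which neither $b$ nor $c'$ is inner.

Regard each target spot that is to be played as a piece too. No spot belongs to two pieces. In each piece, \Q{1}, \Q{2} and alternation determine who plays which spot. A field that is not inner occurs $O(m+n)$ times as a window of a piece.

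List the filling pieces first, beginning with one whose first spot is Xavier's. Then list the target pieces, and finally the last piece.

\subsection{Joining the pieces}

We go through the list from left to right. Between consecutive pieces $U$ and $U'$ we insert a \emph{connector} of $K$ or $K+1$ hubs, whichever gives $U'$ the right parity. A spot is \emph{placed} if it belongs to any piece or to the word built so far. Fix a small $\delta>0$. We require:
\begin{enumerate}
\item[(i)] Every window that meets the connector occurs fewer than $\delta N$ times in the word built so far. These windows differ from each other and from the last window of $U$.
\item[(ii)] No spot that meets the connector is already placed. If its last letter is off the lattice, the same holds after replacing that letter by any off-lattice letter at distance at most $2$.
\end{enumerate}
As long as (i) is respected, at most $\delta N+O(m+n)\le2\delta N$ placed spots lie in any one non-inner field, and at most as many send to it. We show that a connector made of independent random hubs satisfies (i) and (ii) with positive probability.

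\emph{Condition (i).} Two of the windows concerned coincide with probability $O(1/N)$. Now take a window with $j\ge1$ connector letters, and let $f$ be the word formed by its other $K-j$ letters. We claim that $f$ has occurred $O(mN+n^{j+1})$ times. If $U$ is a filling piece, or if $j=K$, this bounds the length of the whole word built so far. Otherwise $f$ is nonempty and contains no hub. It then occurs only inside pieces, and only $O(n^{j+1})$ target pieces contain it. This proves the claim. So the window has already occurred $\delta N$ times with probability at most
\[
\frac{O(mN+n^{j+1})}{\delta N\,(N/10)^j}=O\Bigl(\frac{m}{\delta N}\Bigr).
\]

\emph{Condition (ii).} Suppose that the spot ends with a connector letter, and fix its other letters. Its field contains a hub or is the last window of $U$, so it is not inner. At most $2\delta N$ values of the last letter are therefore forbidden.

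Otherwise the spot has the form $aF$ with $a$ a connector letter. Fix $F$. A placed spot that violates (ii) is $aF'$, where $F'$ is one of at most $25$ fields. We check that none of these is inner. The field $F$ begins with a connector letter or is the first window of $U'$, so it is not inner. If $F'\ne F$, the two differ only in their last letters, which are both off the lattice. For $K=1$ this already shows that $F'$ is not inner. For $K\ge2$, either $F'$ begins with a hub or a letter of $T$, or $F$ is the first window of a filling piece $bvc$. In that case $K\ge3$, because the first letter of $v$ is in the lattice. So $F'$ begins with $b$ followed by that private letter, a pair that does not occur in the core. Hence at most $50\delta N$ values of $a$ are forbidden.

There are $O(1)$ windows and spots to consider, so the total failure probability is $O(\delta+m/(\delta N))$. This is less than $1$ if we choose first $\delta$ and then $c_d$ small enough. A good connector is found by trying at most $S$ candidates.

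\begin{proof}[of \Cref{lem:wide}]
By (i), the new spots of one connector lie in different fields. None of these fields is inner, and no new spot is a target spot. With (ii), this gives \Q{1} and \Q{2}.

The marks in a target field are on $M$ or on the lattice. No lattice cell is adjacent to $M$ or to another lattice cell, so $M$ is the only possible line.

Consider a field that is neither inner nor a target field. The pieces give it at most one off-lattice mark. Indeed, such a mark is a spot $bv$ where $v$ ends inside the name of a goal, and this $v$ is determined by its first $K-1$ letters. By (ii), the off-lattice marks of the field therefore stay at distance at least $3$ from one another. Any three consecutive cells include two off the lattice, so \Q{3} holds.

Nothing is won before the first target piece. From then on, a window that begins with a letter of $T$ is of one of two sorts. Either it is the field of a target spot about to be played, or it is the first window of the last piece and has head $\tw$. Inner fields have no head, and each goal keeps a free target spot. So \Cref{lem:head} gives \Q{4}. \qed
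\end{proof}

\section{Reaching the position at large depth}\label{sec:deep}

The $3\times3$ grid has no room for hubs. At large depth we use an explicit word instead, which works on every grid.

\begin{lemma}\label{lem:deep}
There is an absolute constant $d_0$ such that, if $d\ge d_0$ and $m\le S^{1/100}$, an admissible labelling and a word satisfying \Q{1}--\Q{4} can be found in time polynomial in $S$.
\end{lemma}

\subsection{A counter for the middlegame}

Give \emph{type} $0$ to the letters of $A=(T_\Xa\setminus\{\tw\})\cup\{\ei\}$, and type $1$ to those of $B=(T_\Ol\setminus\{\ei\})\cup\{\tw\}$. A letter of $T$ is determined by its column and its type. Neither $A\cup\{\fv\}$ nor $B\cup\{\fv\}$ contains a line.

Order $T$ by listing $T_\Xa\setminus\{\tw\}$, then $T_\Ol\setminus\{\ei\}$, then $\ei$, then $\tw$. Let $\sigma(t)$ be the cyclic successor of $t$. Each of $\sigma(T_\Xa)$ and $\sigma(T_\Ol)$ meets rows $0$ and $2$ but not row $1$, so neither is a line.

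For $t\in T$ and $w\in M^K$ define the \emph{pad} $P_t(w)=p_1\dots p_K\in T^K$ as follows. The letter $p_j$ is in the column of $w_j$, and
\[
\type(p_1)=\type(t),\qquad
\type(p_{j+1})\equiv[\,w_j\text{ is in column }0\,]+[\,3\mid j\,]\pmod 2,
\]
where a bracket is $1$ if its condition holds and $0$ otherwise.

Read the columns of $w$ as the digits of a number modulo $\ell^K$, most significant first. Let $Z_t$ be the cyclic word obtained by concatenating the words
\[
\sigma(t)\;P_t(w)\;t\;w
\]
in increasing order of $w$. These words have even length, so the spots of $Z_t$ can be attributed alternately to the players with every $tw$ going to the intended one. The use of a counter to keep factors apart is the idea behind perfect necklaces \cite{ABFY}. The types are added to prevent stray lines.

The windows of $Z_t$ are of the following $2K+2$ kinds. Here $1\le j\le K$ and $P_t(w+1)=p'_1\dots p'_K$.
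\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
Kind & Window & Next letter\\
\midrule
(a) & $w_1\dots w_K$ & $\sigma(t)$\\
(b$_j$) & $w_{j+1}\dots w_K\,\sigma(t)\,p'_1\dots p'_{j-1}$ & $p'_j$\\
(c) & $p_1\dots p_K$ & $t$\\
(d$_j$) & $p_{j+1}\dots p_K\,t\,w_1\dots w_{j-1}$ & $w_j$\\
\bottomrule
\end{tabular}
\end{center}
The windows of kind (d$_K$) are the target fields. A \emph{change} in a word is a pair of adjacent letters of which exactly one is middle. Every window above has at most one change.

\begin{lemma}\label{lem:counter}
Let $K\ge6$, and consider all the words $Z_t$ together. No field is of two kinds, and no spot occurs twice. Moreover:
\begin{itemize}
\item in a field of kind (a), one player marks $\sigma(T_\Xa)$ and the other $\sigma(T_\Ol)$;
\item in a field of kind (b$_j$) or (c), the marks are all in $A$ or all in $B$;
\item in a field of kind (d$_j$) with $j<K$, the marks form a proper subset of $M$.
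\end{itemize}
\end{lemma}

\begin{proof}
The positions of the middle letters determine the kind, except for (b$_K$), (c) and (d$_1$), which have none. For adjacent letters $p,q$ consider the bit $\type(q)+[\,p\text{ is in column }0\,]\bmod2$. For the pair $p_j,p_{j+1}$ of a pad it equals $[\,3\mid j\,]$. So letters $2$ to $5$ of the window give the bits $001$, $010$ and $100$ in the three cases.

Given its kind, a spot shows $t$ or $\sigma(t)$ in a known position. For kinds (a), (c) and (d$_j$) it also shows every digit of $w$. For (b$_j$) it shows the first $j$ digits of $w+1$ and the last $K-j$ digits of $w$, and the latter determine the last $K-j$ digits of $w+1$. Hence no spot occurs twice.

The claim on (a) holds because $w\sigma(t)$ is played just after $tw$. A field of kind (b$_1$) determines the type of the next letter through $\sigma(t)$. A field of kind (b$_j$) with $j\ge2$ does so through $p'_{j-1}$, and a field of kind (c) through $p_1$. In kind (d$_j$) with $j<K$, the type of $p_{j+1}$ tells whether $w_j$ is in column $0$. \qed
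\end{proof}

\subsection{The complete word}

Let $Y$ consist of $\tw$, $\ei$ and all letters in rows $y\ge3$. Then $|Y|=(n-1)(n-2)\ge N^{1/4}$. A \emph{tag} is a word of length $K$ over $Y\cup\{\fv\}$ that begins and ends with $\fv$, and in which successive letters $\fv$ are separated by one or two letters of $Y$.

Put $r=\lfloor(K-17)/18\rfloor$ and $\lambda=2r+1$, so that $K\ge9\lambda+8$. We shall use $O(mKN)$ tags, with an absolute implied constant. We choose them, together with words $h^t$ that begin and end with $\fv$, so that
\begin{equation}\label{eq:unique}
\text{no word of length $\lambda$ occurs twice among the tags and the $h^t$.}
\end{equation}
Over $q$ letters there is a word of length at least $q^r$ with no repeated factor of length $r$; it is read from an Euler tour of a de Bruijn graph \cite{AEdB}. Take the $Y$-letters of the tags from disjoint stretches of such a word over $Y$. Take the interiors of the $h^t$ from disjoint stretches of such a word over $M$. A factor of length $\lambda$ displays $r$ consecutive letters of its stretch, which gives \eqref{eq:unique}. We need $O(mK^2N)$ letters out of at least $N^{r/4}$, and at most $2\ell K$ letters out of $\ell^r$. Both supplies suffice when $m\le N^{(K+1)/100}$ and $K$ exceeds an absolute constant.

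In what follows, each mention of a tag uses a new one. Label each name other than a goal with a tag. Label each link $x\tau y$ or $xx\tau y$, where $\tau$ is a tag, $x,y\in\{\tw,\ei\}$, and $y$ is omitted before a goal. Two links that leave the same name get different $x$, and two that enter the same name get different $y$. The first two conditions of admissibility hold. The third will follow from \Cref{lem:walks}.

Along any walk of the core, branchings are more than $K$ nodes apart, and so are merges. So at most two $K$-walks start at a given node, and at most two end there. Give each inner $K$-walk $v$ letters $\beta_v,\gamma_v\in\{\tw,\ei\}$, such that walks with the same first node have different $\beta$, and walks with the same last node have different $\gamma$.

Cut $Z_t$ open by deleting the factor $w=h^t$, and call the result the \emph{run} $R_t$. It begins with $K+2$ outer letters, the first being $\sigma(t)$, and ends with $K+2$ outer letters, the last being $t$. The word $\fv R_t\fv$ is still a factor of $Z_t$. It contains every target spot $tw$ except $th^t$.

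The word $W$ consists of the following parts, in this order:
\begin{enumerate}
\item the word $\beta_v\,bvc\,\gamma_v$ for each filling piece $bvc$;
\item the run $R_t$ for each $t\in T$;
\item the \emph{finishing word} $t\,h^t\,\sigma(t)$ for each $t\in T\setminus\{\tw,\ei\}$, in the order fixed on $T$;
\item the word $\beta_{v_0}\tw v_0$.
\end{enumerate}
Each of these words is preceded by a connector $\tau\tw\tau'$ or $\tau\tw\tw\tau'$, where $\tau,\tau'$ are tags. We choose the one that gives the parity needed for \Q{1} and \Q{2}.

\subsection{Analysis of the word}

Call a window of $W$ \emph{sparse} if it contains at most four letters from runs, and \emph{dense} if it lies inside some $\fv R_t\fv$. The remaining windows are \emph{seams}.

To compare sparse windows we enlarge the core to a labelled graph $G$. In each piece, the letters of $v$ are represented by their nodes in the core. Pieces that leave the same node by the same letter $c$ share one new node for that letter. So do pieces that enter the same node by the same letter $b$. Every other letter of $W$ gets a node of its own, except that we keep only the first four and last four letters of each run. Nodes of consecutive letters of $W$ are joined by an arc.

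Every sparse window traces a $K$-walk of $G$. By the choice of $b$, $c$, $\beta$ and $\gamma$, the successors of any node of $G$ carry different letters, and so do its predecessors.

\begin{lemma}\label{lem:walks}
Take two $K$-walks of $G$, each of which lies in the core or is traced by a sparse window. If they spell the same word, they are equal.
\end{lemma}

\begin{proof}
Call a node \emph{special} if it belongs neither to a tag nor to a word $h^t$. A $K$-walk of the core has at most two special nodes. A sparse window has at most four: up to two from a field $v$ and two from one side of its piece, or else up to four from one connector, finishing word or run.

So at most eight positions are special in one walk or the other. As $K\ge9\lambda+8$, there are $\lambda$ consecutive positions that are special in neither. There each walk runs inside a single tag or word $h^t$, and by \eqref{eq:unique} the two walks use the same nodes. A letter determines the next node and the previous node, so the walks agree everywhere. \qed
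\end{proof}

\begin{corollary}\label{cor:sparse}
The labelling is admissible. Among the sparse windows, an inner field $v$ occurs only as the factor $v$ of its own pieces. Any other field occurs at most twice, and is then followed by different letters.
\end{corollary}

\begin{proof}
By \Cref{lem:walks} it suffices to count how often each walk is traced. The word $W$ visits the core only for exactly $K$ nodes at a time, which settles the walks inside the core. A walk that contains a node used only once is traced once. The remaining walks are the first and last windows of pieces, and each is shared by at most two pieces. Two pieces with the same first window have different last letters of $v$. Two pieces with the same last window have different letters $\gamma$. \qed
\end{proof}

\begin{lemma}\label{lem:meet}
A field that occurs as a seam occurs only once in $W$, and is not inner. The only sparse windows with at most one change are:
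\begin{enumerate}
\item the three windows inside a finishing word;
\item the windows $h^t_1\dots h^t_{K-2}\,c\,\gamma_v$ and, for middle $c$, the windows $t\,h^t_1\dots h^t_{K-2}\,c$, which come from the pieces of the inner field $v$ just before a goal.
\end{enumerate}
\end{lemma}

\begin{proof}
In a sparse window or an inner field there are never more than four consecutive outer letters. A seam consists of at least five outer letters from one end of a run and at least two letters of the adjacent tag. It has at least two changes, so it equals no dense window, and it equals no sparse window or inner field. Its long stretch of outer letters shows which end of a run it comes from, and at what offset. The letter of this stretch next to the tag is $t$ or $\sigma(t)$, which identifies the run. So no two seams are equal.

In a sparse window, a stretch of middle letters that does not come from some $h^t$ has length at most two. Hence a sparse window with at most one change contains part of some $h^t$. That part appears in $W$ inside
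\[
\fv\,t\,h^t\,\sigma(t)\,\fv
\qquad\text{or}\qquad
\fv\,t\,h^t_1\dots h^t_j\,c\,\gamma_v\,\fv\quad(j\le K-2).
\]
The first form gives case 1. In the second form the window lies inside $t\,h^t_1\dots h^t_j\,c$ or $h^t_1\dots h^t_j\,c\,\gamma_v$. These words have $j+2$ letters, so $j=K-2$, which gives case 2. \qed
\end{proof}

\begin{proof}[of \Cref{lem:deep}]
First consider a field that is not a window of any $Z_t$. By \Cref{lem:meet}, every inner field is of this sort. By \Cref{cor:sparse} and \Cref{lem:meet}, an inner field receives exactly its required marks. Any other such field receives at most two marks, on different spots.

Now consider the fields that are windows of some $Z_t$. They receive the spots of the words $\fv R_t\fv$, and the spots $th^t$ and $h^t\sigma(t)$ of the finishing words. These are different spots of the $Z_t$, played by the same players as in \Cref{lem:counter}. By \Cref{lem:meet}, the only other marks in these fields are the following.
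\begin{itemize}
\item The last window of $\fv R_t\fv$ has kind (d$_2$), and receives one mark in $Y$. These fields differ for different $t$.
\item A window $t\,h^t_1\dots h^t_{K-2}\,c$ from case 2 has kind (d$_K$), and receives one mark $\gamma_v\in Y$. These fields differ for different $(t,c)$.
\item The last window of a finishing word, and each window $h^t_1\dots h^t_{K-2}\,c\,\gamma_v$, is followed by $\fv$. If it is a window of some $Z_{t'}$, its kind is (b$_1$) or (b$_2$). By \Cref{cor:sparse}, no field receives this mark twice.
\end{itemize}
Thus a field of kind (b$_j$) can gain only the mark $\fv$, and a field of kind (d$_j$) can gain only one mark, outside row $1$. Neither repeats a spot of any $Z_t$. The first completes no line, since $A\cup\{\fv\}$ and $B\cup\{\fv\}$ contain none. The second completes no line, since a line that leaves row $1$ has at least two cells outside it. This proves \Q{1}, \Q{2} and \Q{3}.

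For \Q{4} we use \Cref{lem:head}. Nothing is won before the first run. From then on, take a move whose field begins with $t\in T$. Either the move is itself a target spot, which has not been played before, or the head of its field is $t$ or $t\fv$. Both of these heads are prefixes of $th^t$. That spot is never played if $t\in\{\tw,\ei\}$. For other $t$ it is played in the finishing word of $t$, and the letter $t$ does not occur later. Indeed, the later letters of $T$ are $\tw$, $\ei$, and letters that follow $t$ in our order. So no move is made in a won block.

Finally, if an inner field or a goal has a head, that head is a prefix of $\tw h^\tw$ or $\ei h^\ei$. So \Q{4} holds. The word has at most $S$ spots and is explicit, so it can be written in polynomial time. \qed
\end{proof}

\section{Results on optimal play}

\subsection{Who wins}

\begin{proof}[of \Cref{thm:main}]
The arena of \Cref{lem:arena} has $m=O(|\Phi|)$ vertices. If $c$ is small enough, then $m\le S^{1/100}$, and $m\le c_dS^{1/d}=c_dN$ for each of the finitely many $d<d_0$. Apply \Cref{lem:deep} if $d\ge d_0$ and \Cref{lem:wide} otherwise, and conclude with \Cref{lem:simulate}. \qed
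\end{proof}

\begin{proof}[of \Cref{thm:pspace}]
A game lasts at most $S$ moves, so a depth-first search decides it in polynomial space. Deciding the truth of $\Phi$ is PSPACE-complete \cite{SM}. Given $\Phi$, take the smallest game of the family with $|\Phi|\le cS^c$. Its size is polynomial in $|\Phi|$, and \Cref{thm:main} gives the reduction. \qed
\end{proof}

\begin{remark}
The winner keeps the play plain to the end. The hardness therefore holds under any rule for a player who is sent to a field that is not live.
\end{remark}

\subsection{How long it takes}

\begin{proof}[of \Cref{thm:length}]
Modify the arena of \Cref{lem:arena}. Delete Olivia's exit tree, leaving $z_\Ol$ isolated. Replace the exit of each occurrence vertex by a path of $L$ arcs, and let Xavier's tree merge these paths along with the other exits. The new arena has $m=O(|\Phi|L)$ vertices. Xavier wins it, because every way to a sink passes through his tree. Put it on the board with \Cref{lem:wide} or \Cref{lem:deep}. Each arc becomes $O(d)$ moves.

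If $\Phi$ is true, Xavier wins without entering a long path, so the length of the position is $O(|\Phi|d)$. If $\Phi$ is false, Olivia forces the token along a long path before any sink can be reached, so the length is at least $L$.

In a wide family take $L=|\Phi|^a$ and the least $n$ allowed by \Cref{lem:wide}, so that $n^2=O(|\Phi|^{a+1})$. The ratio of the two bounds is $\Omega(|\Phi|^{a-1})$. For a large enough constant $a$, this exceeds $n^{2-\varepsilon}$ for all long formulas.

In a deep family take $L=|\Phi|^3$ and the least $d$ allowed by \Cref{lem:deep}. Then $S=O(|\Phi|^{400})$ and $d=O(\log|\Phi|)$. The ratio is $\Omega(|\Phi|^2/\log|\Phi|)$, which exceeds $S^{1/400}$ for all long formulas. \qed
\end{proof}

\section{Conclusion}

Every large U3T board, wide or deep, can be steered by legal play into a position that encodes a quantified formula of polynomially related size. Unless $\mathrm{P}=\mathrm{PSPACE}$, no polynomial-time algorithm finds the winner of such positions. Nor can one bracket the length of every won position within a constant factor, as \cite{BGKLN} does for the initial position of the usual open game. These results concern prepared positions on growing boards. They do not determine who wins the closed game from the empty board, on 81 spots or on more.

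\end{document}
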